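# A Short Exchange Proof of the Recovery Condition for Tree Pruning-Based Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tree pruning-based matching pursuit (TPMP) reconstructs sparse signals, such as electrocardiograms (ECG), from compressed measurements. Lee, Kim and Choi showed that it recovers every $K$-sparse signal from noiseless data when $\delta_{2K}<1/2$. Their setting, which we keep, completes each path by multipath matching pursuit with at least as many branches as the path has missing indices. We prove this theorem from the definition of the restricted isometry property alone. If a selection step fails, the missing coefficients can be copied onto the wrongly selected columns, and expanding one square gives $1+\delta_{2K}\ge 3(1-\delta_{2K})$. The same exchange shows that the optimal noiseless constant is $1/\sqrt2$. It also yields their noisy support guarantee, with constants no larger than theirs, provided that $\delta_K+\delta_{2K}<1$ and that the search returns its best candidate without stopping early at a positive residual.

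**Keywords:** compressed sensing; sparse signal recovery; restricted isometry property; tree pruning; exchange argument

## 1. Introduction

A wearable ECG sensor can save power by transmitting a few linear measurements of its signal, provided that the receiver can invert the compression. When the signal is sparse, guarantees for this inversion are usually stated through the restricted isometry property (RIP) [1].

**Definition 1.** *The restricted isometry constant $\delta_k$ of $A\in\mathbb R^{M\times N}$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$
*for all $z$ with at most $k$ nonzero entries. In particular, $\delta_k$ is nondecreasing in $k$.*

A greedy method that follows a single path cannot undo a wrong choice, so several algorithms search a tree instead. Examples are multipath matching pursuit (MMP) [2], A\*OMP [3] and matching pursuit with tree pruning [4]. Lee, Kim and Choi [5] adapted the last of these to ECG reconstruction under the name TPMP. Their main result ([5], Theorem 3) is exact noiseless recovery under $\delta_{2K}<1/2$, and its noisy counterpart is ([5], Theorem 8).

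The proof in [5] bounds the correct correlations from below and the incorrect ones from above, first for the pre-scanning and then for the tree. The shortest earlier argument known to us is that of Karahanoglu and Erdogan ([3], Theorems 1 and 2), which also applies to MMP. It treats all steps together, but it still needs the two separate estimates. One rests on a spectral bound for Gram submatrices, and the other on the near-orthogonality of disjoint column sets.

Sharper selection bounds are also known. Mo [6] obtained the optimal one for orthogonal matching pursuit from a difference of squares with a tuned parameter. Wen et al. ([7], Lemma 4) extended his method to the selection of several indices. Improved MMP guarantees appear in [8,9], including the sharp condition $\delta_{K+L}<\sqrt{L/(K+L)}$ for $L$ branches [8]. We have not examined the proofs in these last two papers.

The purpose of this note is to dispense with estimating the correlations. A failed selection is turned directly into three sparse vectors that violate Definition 1. No spectral bound, near-orthogonality lemma, Cauchy–Schwarz inequality or tuned parameter enters the proof of the main theorem. The idea of a sign-matched test vector on the incorrect indices comes from [6,7], and comparing equally many selected and missed indices is familiar from hard thresholding [10]. Our simplification is to take as test vector a *copy of the missing coefficients*.

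Section 2 specifies the algorithm. Section 3.1 contains the entire proof of the main theorem, and Section 3.2 treats noise. Section 4 discusses optimality and the conventions used, and Section 5 concludes.

## 2. Reconstruction by Pruned Tree Search

### 2.1. Measurement Model

We observe
$$y=As+v,$$
where $s\in\mathbb R^N$ has support $T$ with $|T|=K\ge1$, $N\ge 2K$, and $v$ is noise. In the ECG application, $A$ is the product of a sensing matrix and a cosine basis.

Norms are Euclidean, a prime denotes transposition, and $a_j$ is the $j$-th column of $A$. For an index set $Y$, let $P_Y^\perp$ be the projection onto the orthogonal complement of $\operatorname{span}\{a_j:j\in Y\}$, and let $r_Y=P_Y^\perp y$ be the residual. A set of $k$ *leading indices at $Y$* consists of $k$ indices $j\notin Y$ with the largest values of $|a_j'r_Y|$. Ties may be broken arbitrarily.

### 2.2. The Search

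A path $\Lambda$ with $i$ indices is completed by MMP with $L\ge K-i$ branches. Starting from $\Lambda$, each node $Y$ with $|Y|<K$ receives the children $Y\cup\{j\}$, where $j$ runs over $L$ leading indices at $Y$. A leaf with the smallest residual norm is the *candidate* of $\Lambda$.

This is the setting analyzed in [5], whose Lemma 6 and Theorem 2 use $L=K-i$ and let the added indices range over all columns. Table 1 gives the full algorithm.

**Table 1.** TPMP.

| Step | Operation |
|---|---|
| Pre-scanning | Let $\Theta$ be a set of $K$ leading indices at $\emptyset$. Start from the empty path, with threshold $\epsilon=\infty$. |
| Layer $i=1,\dots,K$ | Extend each surviving path by one new element of $\Theta$ in every possible way, and form the candidates. Prune the paths whose candidates have residual norm above $\epsilon$. Then set $\epsilon$ to the smallest candidate residual norm so far. |
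| Termination | Stop early if a candidate has zero residual. |
| Output | Return the candidate with the smallest residual norm, and the least-squares estimate on it. |

Without noise, the pseudocode printed in [5] also halts at the first zero residual, so Theorem 1 applies to it as well. With noise, the termination and output rules matter, as Section 4 explains.

## 3. Conditions for Exact Recovery

The analysis rests on two conditions:

- **(3-1)** For every $Y\subsetneq T$, every set of $K-|Y|$ leading indices at $Y$ meets $T$.
- **(3-2)** $\|r_\Lambda\|>\|r_T\|$ for every $\Lambda\ne T$ with $|\Lambda|=K$.

**Lemma 1.** *Under (3-1) and (3-2), TPMP returns $T$.*

**Proof of Lemma 1.** By (3-1) at $Y=\emptyset$, some $t\in T$ lies in $\Theta$. In the MMP tree of the first-layer path $\{t\}$, (3-1) gives every node $Y\subsetneq T$ a child contained in $T$, so $T$ is a leaf. By (3-2), $T$ is the candidate of $\{t\}$, and no other candidate can equal its residual norm, improve on it, or stop the search. $\square$

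### 3.1. Noiseless Measurements

Fix $Y\subsetneq T$, and let $h\neq 0$ be $s$ with its entries on $Y$ set to zero. Projection subtracts a combination of the columns in $Y$, so
$$P_Y^\perp As=Au,\quad\text{where $u$ is supported in $T$ and equals $h$ outside $Y$.}\tag{1}$$
In particular, $\|u\|\ge\|h\|$. The next lemma holds with or without noise.

**Lemma 2** (Exchange). *If (3-1) fails at $Y$, then some $w$ supported on $K-|Y|$ indices outside $T$ satisfies*
$$\|w\|=\|h\|\qquad\text{and}\qquad\langle r_Y,A(w-u)\rangle\ge0.\tag{2}$$

**Proof of Lemma 2.** Put $g=A'r_Y$, which vanishes on $Y$. Some set of $|T\setminus Y|$ leading indices misses $T$. Pair each $t\in T\setminus Y$ with its own index $t^*$ in that set, so that $|g_{t^*}|\ge|g_t|$. Let $w_{t^*}=\pm s_t$, with the sign chosen so that $g_{t^*}w_{t^*}\ge0$, and let $w$ vanish elsewhere. Then $\|w\|=\|h\|$ and
$$\langle g,w\rangle=\sum_{t\in T\setminus Y}|g_{t^*}||s_t|\ \ge\sum_{t\in T\setminus Y}g_ts_t=\langle g,u\rangle.\qquad\square$$

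**Theorem 1** (Noiseless recovery; [5], Theorem 3). *If $v=0$ and $\delta_{2K}<1/2$, then TPMP, as specified in Section 2, returns $T$ and recovers $s$.*

**Proof of Theorem 1.** Write $\delta=\delta_{2K}$. Since $\delta<1$, the only solution of $Az=y$ with at most $K$ nonzero entries is $s$. This gives (3-2), and it shows that least squares on $T$ returns $s$.

Suppose that (3-1) fails at $Y$. Here $r_Y=Au$, so by (2) the cross term in $\|Au+A(w-u)\|^2$ is nonnegative. As $u$ and $w$ have disjoint supports, Definition 1 gives
$$
\begin{aligned}
(1+\delta)\|w\|^2\ \ge\ \|Aw\|^2&\ \ge\ \|Au\|^2+\|A(w-u)\|^2\\
&\ \ge\ (1-\delta)\big(2\|u\|^2+\|w\|^2\big)\ \ge\ 3(1-\delta)\|w\|^2 .
\end{aligned}
$$
Since $w\neq0$, this forces $\delta\ge1/2$, a contradiction. Lemma 1 now applies. $\square$

### 3.2. Noisy Measurements

Assume that $\delta_K+\delta_{2K}<1$. This assumption is implicit in ([5], Theorem 8), which divides an inequality by $1-\delta_K-\delta_{2K}$. Put $m=\min_{j\in T}|s_j|$ and
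$$\nu=\frac{2\sqrt{1+\delta_K}}{\sqrt K\,(1-\delta_K-\delta_{2K})},\qquad
\mu_0=\frac{\sqrt{2(1+\delta_K)}}{1-\delta_K-\delta_{2K-1}},\qquad
\omega_0=\sqrt{\frac{2(1+\delta_K)}{1-\delta_{2K}}}.$$

We use one standard consequence of polarization (see, e.g., [11]).

**Lemma 3.** *If $p$ and $q$ are supported in a common set of $n$ indices, then $|\langle Ap,Aq\rangle-\langle p,q\rangle|\le\delta_n\|p\|\|q\|$.*

**Proof of Lemma 3.** We may assume that $\|p\|=\|q\|=1$. With $Q(z)=\|Az\|^2-\|z\|^2$, the left side equals
$$\tfrac14|Q(p+q)-Q(p-q)|\le\tfrac14\delta_n\big(\|p+q\|^2+\|p-q\|^2\big)=\delta_n.\qquad\square$$

Each of the two conditions now follows from an exchange.

**Theorem 2** (Selection condition). *If $\delta_K+\delta_{2K}<1$ and $m>\max(\nu,\mu_0)\|v\|$, then (3-1) holds.*

**Proof of Theorem 2.** See Appendix A. $\square$

**Theorem 3** (Residual condition). *If $\delta_{2K}<1$ and $m>\omega_0\|v\|$, then (3-2) holds.*

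**Proof of Theorem 3.** See Appendix B. $\square$

**Theorem 4** (Noisy support recovery). *If $\delta_K+\delta_{2K}<1$ and*
$$m>\max(\nu,\mu_0,\omega_0)\|v\|,$$
*then TPMP, as specified in Section 2, returns $T$.*

**Proof of Theorem 4.** Combine Theorems 2 and 3 with Lemma 1. $\square$

The hypothesis of ([5], Theorem 8) is $m>\max(\nu,\mu,\omega)\|v\|$, with the same $\nu$ and with
$$\mu=\rho\sqrt{1+\delta_{K-1}}\;\mu_0,\qquad\omega=\rho\,\omega_0,\qquad\text{where }\rho=\sqrt{\frac{1+\delta_K}{1+\delta_K^2}}\ge1 .$$
That hypothesis therefore implies the one in Theorem 4.

## 4. Discussion

Replacing one display in the proof of Theorem 1 gives the best constant. The value $1/\sqrt2$ for a selection step is already contained in [7,8], and the example below is modeled on Mo's [6].

**Theorem 5** (Optimal noiseless constant). *Theorem 1 remains true under $\delta_{2K}<1/\sqrt2$. For every $K$ and every $\delta\in(1/\sqrt2,1)$, there is a noiseless instance with $\delta_{2K}=\delta$ on which TPMP does not return $T$.*

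**Proof of Theorem 5.** Condition (3-2) holds as before. If (3-1) fails, then (2), Lemma 3 and $\|u-w\|\le\sqrt2\|u\|$ give
$$0\ge\langle Au,A(u-w)\rangle\ge(1-\sqrt2\,\delta_{2K})\|u\|^2,$$
so $\delta_{2K}\ge1/\sqrt2$. This proves the first claim.

For the second, take $N=2K$. Let $p$ and $q$ be the normalized indicator vectors of $T=\{1,\dots,K\}$ and of its complement, and set
$$G=I+\frac{\delta}{\sqrt2}\,(qq'-pp'+pq'+qp').$$
The nonzero eigenvalues of $G-I$ are $\pm\delta$, so $A=G^{1/2}$ has $\delta_{2K}=\delta$. For $s=p$,
$$A'y=\Big(1-\frac{\delta}{\sqrt2}\Big)p+\frac{\delta}{\sqrt2}\,q,$$
and hence $\Theta=T^c$. Every candidate contains an element of $\Theta$, so none equals $T$. $\square$

We next explain why the noisy result needs the termination and output rules of Table 1. The text of [5] aims at the candidate of least cost, and [4] states this output rule explicitly. The pseudocode in [5], however, overwrites its output with every unpruned candidate. It also allows a positive stopping level, which the recovery hypothesis does not involve.

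Take $K=2$ and the columns $e_1,\ e_2,\ 0.1e_1+\sqrt{0.99}\,e_3,\ e_4$, with $s=(20,1,0,0)'$ and $v=0.1e_4$. Here $\max(\nu,\mu,\omega)<2$, so the hypothesis holds, and $\Theta=\{1,3\}$. The path $\{1\}$ has candidate $T$, with residual norm $0.1$. The path $\{3\}$ has candidate $\{1,3\}$, with residual norm $\sqrt{1.01}$. The only second-layer path is pruned. Overwriting therefore returns the wrong set if $\{3\}$ is visited last, and a large enough stopping level does so if $\{3\}$ is visited first.

Finally, the noisy proof in [5] uses its Lemma 7, which in our notation asserts that
$$\|u\|\ge\frac{\sqrt{2(1+\delta_K^2)}}{1+\delta_K}\,\|h\|.$$
The factor exceeds $1$, yet $u=h$ whenever the columns in $T$ are orthogonal, so that lemma is false. Appendices A and B reach the stated constants without it.

## 5. Conclusions

We derived the noiseless TPMP condition $\delta_{2K}<1/2$ by moving the missing coefficients onto the competing indices and expanding a square. A single lemma covers both the pre-scanning and the completion of paths, and only the first layer of the pruned tree has to be examined. For the algorithm specified in Section 2, the same idea gives the optimal noiseless constant $1/\sqrt2$ and, when $\delta_K+\delta_{2K}<1$, the noisy guarantee of [5].

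## Appendix A. Proof of Theorem 2

Suppose that (3-1) fails at $Y$. Put $k=K-|Y|$, and take $h,u,w$ as in (1) and (2). We have $r_Y=Au+P_Y^\perp v$, and $u-h$ is supported in $Y$. Thus (2) gives
$$\|Au\|^2-\langle Au,Aw\rangle\le\langle P_Y^\perp v,A(w-h)\rangle\le\|v\|\,\|A(w-h)\|.$$
By Definition 1, Lemma 3 and $\|w\|=\|h\|\le\|u\|$, the left side is at least $(1-\delta_K-\delta_{K+k})\|u\|^2$. This coefficient is positive, and $\|u\|\ge\|h\|\ge\sqrt k\,m$. Therefore
$$(1-\delta_K-\delta_{K+k})\sqrt k\,m\le\|v\|\,\frac{\|A(w-h)\|}{\|h\|}.\tag{A1}$$

By the triangle inequality, the last fraction is at most $2\sqrt{1+\delta_K}$. If $k=K$, then (A1) gives $m\le\nu\|v\|$.

If $k<K$, the fraction is at most $\sqrt{2k(1+\delta_K)}$. For $k\ge2$, this follows from the preceding bound. For $k=1$, it holds because $w-h$ has norm $\sqrt2\|h\|$ and only $2\le K$ nonzero entries. Since $\delta_{K+k}\le\delta_{2K-1}$, (A1) gives $m\le\mu_0\|v\|$.

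Both cases contradict the hypothesis. $\square$

## Appendix B. Proof of Theorem 3

Suppose that $\Lambda\ne T$, $|\Lambda|=K$ and $\|r_\Lambda\|\le\|r_T\|$. Put $Y=T\cap\Lambda$ and $P=P_Y^\perp$, and define $h$ as in Section 3.1. As in (1), projection changes only the coefficients on $Y$, so
$$\|PAz\|^2\ge(1-\delta_{|S|})\|z\|^2\quad\text{if $S\supseteq Y$ and $z$ is supported in $S\setminus Y$.}\tag{B1}$$

Let $U$ and $W$ be the spans of the vectors $Pa_j$ for $j\in T\setminus Y$ and for $j\in\Lambda\setminus Y$, respectively. Both are nonzero by (B1). Let $\Pi_U$ and $\Pi_W$ be the orthogonal projections onto them. We have
$$\|r_T\|^2=\|r_Y\|^2-\|\Pi_Ur_Y\|^2,\qquad\|r_\Lambda\|^2=\|r_Y\|^2-\|\Pi_Wr_Y\|^2,$$
and hence $\|\Pi_Wr_Y\|\ge\|\Pi_Ur_Y\|$.

We exchange $p=PAh\in U$ for a vector $q\in W$ of the same length pointing along $\Pi_Wr_Y$. If that projection is zero, any direction in $W$ will do. Then
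$$\langle r_Y,q\rangle=\|\Pi_Wr_Y\|\|p\|\ge\langle r_Y,p\rangle.$$
Since $r_Y=p+Pv$ and $\|p\|=\|q\|$,
$$\tfrac12\|p-q\|^2=\langle p,p-q\rangle\le\langle Pv,q-p\rangle\le\|v\|\|p-q\|,$$
so $\|p-q\|\le2\|v\|$.

Write $q=PAw$ with $w$ supported in $\Lambda\setminus Y$. By Definition 1 and (B1) with $S=T$,
$$(1+\delta_K)\|w\|^2\ge\|q\|^2=\|p\|^2\ge(1-\delta_K)\|h\|^2.$$
Applying (B1) with $S=T\cup\Lambda$ to $h-w$, we obtain
$$4\|v\|^2\ge\|p-q\|^2\ge(1-\delta_{2K})\big(\|h\|^2+\|w\|^2\big)\ge\frac{2(1-\delta_{2K})}{1+\delta_K}\,\|h\|^2.$$
As $\|h\|\ge m$, this gives $m\le\omega_0\|v\|$, contrary to the hypothesis. $\square$
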